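# Tight Bounds for Agnostic Learning with Local Queries through Poisson Cells and the LocalKM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership queries make parities and decision trees agnostically learnable in polynomial time under the uniform distribution on $\{-1,1\}^n$. However, the known algorithms query points that are far from every training example. Awasthi, Feldman and Kanade (2013)'s local model only allows queries within Hamming distance $r$ of an example. A logarithmic radius suffices there for noiseless decision trees, and the agnostic case was left open. We settle it, and determine the trade-off between radius and running time. For accuracy $\varepsilon$, let $\ell=\log(1/\varepsilon)$ and $\kappa=\ell/\log(2+r/\ell)$. We learn trees of size $\mathrm{poly}(1/\varepsilon)$ in time $\mathrm{poly}(n,1/\varepsilon)\,n^{O(\kappa)}$. Conversely, every local learner yields an algorithm for noisy parities on $\Omega(\kappa)$ variables that uses random examples only. Thus logarithmically local queries do not help. For $\varepsilon=1/n$, a radius $n^{\Omega(1)}$ is sufficient for polynomial time, and it is necessary if sparse noisy parities are hard. For statistical query learners the lower bound is unconditional, and we obtain the sharp complexity $n^{(1+o(1))\kappa}$ for parities and conjunctions.

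## 1 Introduction

Membership queries allow a learner to ask for the label of any point. Under the uniform distribution, they give access to the large Fourier coefficients of an arbitrary function (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). This primitive underlies the polynomial-time algorithms for learning DNF formulas (Jackson, 1997) and for agnostically learning decision trees (Gopalan et al., 2008). Without queries, the best known running time for agnostically learning trees with $s$ leaves is $n^{O(\log(s/\varepsilon))}$ (Kalai et al., 2008). Unrestricted queries are hard to obtain, however, because synthetic points that resemble no real example may be impossible to label (Baum and Lang, 1992). It is therefore natural to ask how far from the data the queries must go.

**Local membership queries.** Awasthi et al. (2013) require each query to lie within Hamming distance $r$ of a random example. With $r=O(\log(ns/\varepsilon))$, they learn noiseless decision trees in polynomial time, and polynomial-size DNF formulas in time $n^{O(\log\log n)}$. Their analysis uses the Fourier concentration of the target, and they note that this is unavailable in the agnostic setting. They also prove that queries of constant radius do not help agnostic learning.

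That lower bound places the informative labels on an error-correcting code, so that each ball contains at most one of them. A code of distance $2r+1$ has density at most $2^{-2r}$. Hence the method says nothing once $r\ge\log(1/\varepsilon)$, which is the regime of their algorithms. Bary-Weisberg et al. (2020) obtain lower bounds for larger radii in the distribution-free model, where the marginal distribution is chosen adversarially. To our knowledge, under the uniform distribution, no superpolynomial lower bound was known for $r\ge\log(1/\varepsilon)$, and no polynomial-time agnostic learner was known for $r\le n^{1-\Omega(1)}$.

**Sparse noisy parities.** The standard obstacle to learning from uniform random examples is a parity of $k$ unknown variables with noisy labels. Statistical query algorithms need $n^{\Omega(k)}$ steps for this problem (Kearns, 1998; Blum et al., 1994). The fastest known general algorithms only improve the constant in the exponent (Valiant, 2015). Feldman et al. (2009) show that an efficient solution would also learn juntas and DNF formulas from random examples.

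**Contributions.** We show that the cost of locality is governed by the exponent

$$\kappa(\ell,r)=\frac{\ell}{\log(2+r/\ell)},\qquad \ell=\log(1/\varepsilon).$$

Section 2 proves the lower bounds. We replace the isolated points of a code by large random cells, and make the target constant on each cell. The cells are well separated, yet they retain the low-degree Fourier coefficients of a given distribution of labels. An entire ball of labels can then be simulated from one random example. This extends the range of hardness from $r<\log(1/\varepsilon)$ to $r=(1/\varepsilon)^{o(1)}$. We also show that statistical query learners need a logarithmic radius even for noiseless DNF formulas.

Section 3 introduces the LocalKM algorithm, which finds all large Fourier coefficients with local queries and matches the lower bounds. Section 4 derives the consequences for decision trees. All proofs are in the Supplementary Material.

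## 2 Poisson cells and the limits of local queries

### 2.1 Mathematical definition

Let $\mathcal X=\{-1,1\}^n$, with the uniform distribution and the Hamming distance $d$. We write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$, $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. Logarithms are natural unless a base is shown. The ball of radius $r$ around $x$ is $B(x)$, and the *view* of $f$ at $x$ is $V_f(x)=(x,f|_{B(x)})$.

**Definition 1 (Local learners).** An algorithm *agnostically learns* a class $\mathcal C$ with accuracy $\varepsilon$ if, for every $f:\mathcal X\to\{-1,1\}$, it outputs with probability at least $2/3$ a function $h:\mathcal X\to\{-1,1\}$ such that

$$\mathbb P_x(h\ne f)\le\min_{c\in\mathcal C}\mathbb P_x(c\ne f)+\varepsilon .$$

It is *$r$-local* if it only reads entries of views $V_f(x)$ at independent uniform points $x$. Its running time includes the time needed to evaluate $h$.

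It is an *$r$-local statistical query (SQ) learner* if it instead submits $q\ge1$ adaptively chosen functions $\psi$ from views to $[-1,1]$, and receives $\mathbb E_x[\psi(V_f(x))]$ up to an adversarial error $\tau\le\varepsilon$. Its *complexity* is $q/\tau^2$.

The hypothesis need not belong to $\mathcal C$. A statistical query may use the whole ball and unlimited computation.

For $\phi:\mathcal X\to[-1,1]$, let $\mathcal D_\phi$ be the law of an example $(z,b)\in\mathcal X\times\{-1,1\}$ with $z$ uniform and $\mathbb E[b\mid z]=\phi(z)$. Given $r\ge1$ and $\rho\in(0,1)$, we set

$$P_x(z)=\prod_{i=1}^n\frac{1+\rho x_iz_i}{2},\qquad \Lambda=\Big(\frac{1+\rho}{1-\rho}\Big)^{r},\qquad \beta=\Lambda e^{-\rho^2n/4}.$$

**Definition 2 (Poisson cells).** Let $\Pi$ be a Poisson process on $\mathcal X\times\{-1,1\}\times(0,\infty)$ with intensity $\mu(z,b,dt)=\frac{1+b\phi(z)}2\,dt$. An atom $\omega=(z,b,t)$ has position $z$, label $b$ and height $t$. Its *score* at $x$ is $\sigma_x(\omega)=t/P_x(z)$.

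The atom $\omega$ *owns* $x$ if $\sigma_x(\omega)\le\Lambda^{-2}$ and every other atom has score greater than $1$ at $x$. The *cell* of $\omega$ is the set of points it owns. The random function $F:\mathcal X\to\{-1,1\}$ equals the label of $\omega$ on the cell of $\omega$, and takes independent fair signs outside the cells.

Selecting an atom by its score is a classical device of correlated sampling (Kleinberg and Tardos, 2002; Li and El Gamal, 2018). Requiring a margin is analogous to padding in random metric partitions (Calinescu et al., 2005). Here, the margin ensures that a view reveals the label of at most one atom.

**Theorem 1 (Simulation of local queries).** There is a randomized map $\mathsf{Sim}$ from examples to views, which does not depend on $\phi$, such that the following holds for every $\phi$.

1. For all $x$, we have $\mathbb E[F(x)]=e^{-1}\Lambda^{-2}\sum_S\rho^{|S|}\hat\phi(S)\chi_S(x)$.
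2. For uniform $x$, the view $V_F(x)$ has the law of $\mathsf{Sim}(z,b)$ with $(z,b)\sim\mathcal D_\phi$. Each requested entry of $\mathsf{Sim}(z,b)$ costs $O(n\Lambda)$ expected arithmetic operations.
3. For independent uniform $x_1,\dots,x_N$, the law of $(V_F(x_1),\dots,V_F(x_N))$ is within total variation distance $3\binom N2\beta$ of the law of $N$ independent simulated views.

A coefficient of degree $k$ is therefore multiplied by $\rho^ke^{-O(1+\rho r)}$ when $\rho\le1/2$. Taking $\rho$ of order $k/r$ makes this loss polynomial in $r$ for fixed $k$, whereas a code loses a factor exponential in $r$.

### 2.2 Theoretical properties

The lower bounds involve an integer $k\ge1$ and a bias $\lambda\in(0,1]$.

**Assumption 1.** For every $S\subseteq[n]$ of size $k$, some $c\in\mathcal C$ satisfies $\hat c(S)\ge2^{-k}$.

This holds for parities. It also holds for every class containing the monotone conjunctions of $k$ variables, such as halfspaces, DNF formulas, $k$-juntas, and decision trees with $k+1$ leaves.

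**Assumption 2.** The dimension $n$ exceeds an absolute constant, $1\le r\le n^{1/3}$, $\ell\le n^{1/4}$, and

$$\varepsilon\le\lambda\,e^{-8k}(2+r/k)^{-k}.\tag{1}$$

For $\lambda\ge1/2$, condition (1) holds whenever $1\le k\le\kappa(\ell,r)/20$, as shown in Lemma 4.

**Computational hardness.** In the *noisy $k$-parity problem with bias $\lambda$*, an algorithm receives random examples from $\mathcal D_{\lambda'\chi_S}$, where $|S|=k$ and $\lambda'\in[\lambda,1]$. It must output $S$ with probability at least $2/3$.

**Theorem 2.** Let Assumptions 1 and 2 hold. If an $r$-local algorithm agnostically learns $\mathcal C$ with accuracy $\varepsilon$ in time $T\le\exp(n^{1/4})$, then noisy $k$-parity with bias $\lambda$ can be solved in time $\mathrm{poly}(n,T,1/\varepsilon)$. The degree of the polynomial is an absolute constant.

**Statistical query complexity.** The simulation treats examples one at a time. It therefore also gives a lower bound that needs no hardness hypothesis.

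**Theorem 3.** Let Assumptions 1 and 2 hold with $\lambda=1$. Every $r$-local SQ learner that agnostically learns $\mathcal C$ with accuracy $\varepsilon$ has complexity at least $\binom nk/102$.

**Noiseless DNF formulas.** The function $F$ has no short description. Below the logarithmic radius, we can instead adapt the coding argument of Awasthi et al. (2013), using sparse parity checks (Gallager, 1962) so that the target is itself a DNF formula.

**Theorem 4.** There are constants $c,C>0$ with the following property. Let $k\ge C$, $n\ge k^{3/2}$, $1\le r\le k/C$ and $s=8^k$. Every $r$-local SQ learner that achieves error $\varepsilon=2^{-k-2}$ on all noiseless $s$-term DNF formulas has complexity at least $s^{c\min(k/r,\,\log k)}$.

For $k=\lceil\log_2n\rceil$, this bound is superpolynomial as soon as $r=o(\log n)$.

## 3 LocalKM algorithm

**Fourier weights.** Let $u:\mathcal X\to[-1,1]$. A *node* $v=(J,I)$, with $I\subseteq J\subseteq[n]$, represents the family $\{S:S\cap J=I\}$. Its weight is

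$$W(v)=\sum_{S:\,S\cap J=I}\hat u(S)^2=\mathbb E\big[u(x)u(x')\chi_I(x)\chi_I(x')\big],\tag{2}$$

where $x'$ is obtained from a uniform $x$ by resampling the coordinates in $J$. This identity is the basis of the algorithm of Kushilevitz and Mansour (1993). It shows that $|J|$-local queries suffice to estimate $W(v)$. Their algorithm fixes all $n$ coordinates in turn. We only fix coordinates that decrease the weight appreciably, which keeps $J$ small.

**Algorithm description.** The inputs are a threshold $\theta\in(0,1)$ and an integer $D\ge12m$, where $m=\log(2/\theta^2)$. Let $p=2m/D$ and $\eta=p\theta^2/16$. The algorithm uses estimates $\widetilde W$ of the weights with error at most $\eta$.

For $v=(J,I)$ and $i\notin J$, the two *halves* of $v$ along $i$ are $(J\cup\{i\},I)$ and $(J\cup\{i\},I\cup\{i\})$. The half with the smaller estimate is *light* and the other is *heavy*, with ties broken arbitrarily. Starting from $(\emptyset,\emptyset)$, LocalKM processes a node $v$ as follows.

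1. If $\widetilde W(v)<3\theta^2/4$, discard $v$. Otherwise, keep $v$ and estimate the weights of all its halves.
2. If some $i$ has a light half with estimate at least $2p\widetilde W(v)$, choose one such $i$ and process both halves along it.
3. If there is no such $i$, output the unique set of $v$ that belongs to all heavy halves. Then process the light half along every $i\notin J$.

**Computational complexity.** Step 2 splits the weight between disjoint families. Step 3 creates overlapping families, but it decreases the weight so much that it can occur only a few times along a path.

**Theorem 5.** If all estimates have error at most $\eta$, then LocalKM outputs a list containing every $S$ with $|\hat u(S)|\ge\theta$. It only estimates weights of nodes with $|J|\le D$, and the number of nodes it keeps is at most

$$2D\,\theta^{-2}\,(n+1)^{m/\log(D/(6m))}.$$

**Agnostic learning.** We combine LocalKM with the agnostic boosting method of Kalai and Kanade (2009), which reweights labels and leaves the examples unchanged.

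**Theorem 6.** Let $0\le r\le n$ and $\ell_s=\log(2s/\varepsilon)$. Decision trees with at most $s$ leaves are agnostically learnable with accuracy $\varepsilon$ by an $r$-local algorithm in time

$$\mathrm{poly}(n,s/\varepsilon)\;n^{O(\kappa(\ell_s,r))}.$$

The same holds for conjunctions with $s=3$. If $r\ge24\ell_s$, it holds for every class such that $\sum_S|\hat c(S)|\le s$ for all $c\in\mathcal C$, including parities of arbitrary size.

**Sharp exponent.** A statistical query has access to a whole ball. Polynomial approximation then gives the weights of nodes with $|J|$ of order $r^2/\ell$, and the upper and lower exponents coincide.

**Theorem 7.** Let $\mathcal C$ be the class of all parities, or of all conjunctions. As $n\to\infty$, suppose that $r=n^{o(1)}$, $r/\ell\to\infty$ and $\kappa(\ell,r)\to\infty$. Then the smallest complexity of an $r$-local SQ learner that agnostically learns $\mathcal C$ with accuracy $\varepsilon$ is

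$$n^{(1+o(1))\,\kappa(\ell,r)}.$$

## 4 Consequences for decision trees

**Logarithmic radius.** The radius that suffices for noiseless trees brings no polynomial-time advantage in the agnostic setting.

**Corollary 1.** The following statements are equivalent.

- (a) Trees with $s$ leaves are agnostically learnable in time $\mathrm{poly}(n,s,1/\varepsilon)$ with $O(\log(ns/\varepsilon))$-local queries.
- (b) They are agnostically learnable in time $\mathrm{poly}(n,s,1/\varepsilon)$ from random examples alone.
- (c) Noisy $k$-parity with bias $\lambda$ can be solved in time $\mathrm{poly}(n,2^k,1/\lambda)$.

**Polynomial radius.** Polynomial time becomes possible at polynomial radius, and not before, unless sparse noisy parities are easy.

**Corollary 2.** Consider trees with $n$ leaves and accuracy $1/n$. For every fixed $a\in(0,1]$, they are agnostically learnable in time $n^{O(1/a)}$ with $\lceil n^a\rceil$-local queries. If they are agnostically learnable in polynomial time with $n^{o(1)}$-local queries, then there is a constant $C$ such that, for every fixed $k$, noisy $k$-parity with bias $1/2$ can be solved in time $O_k(n^C)$.

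**Intermediate radii.** Table 1 evaluates the bounds. The upper bounds are running times. The lower bounds hold unconditionally for local SQ learners. They hold for all local learners if noisy $k$-parity with bias $1/2$ requires time $n^{\Omega(k)}$ for $k\le\log n$.

*Table 1: Complexity of agnostically learning trees with $n$ leaves to accuracy $1/n$.*

| Radius $r$ | Complexity |
|---|---|
| $O(\log n)$ | $n^{\Theta(\log n)}$ |
| $(\log n)^a$, with $a>1$ fixed | $n^{\Theta(\log n/\log\log n)}$ |
| $\exp(\sqrt{\log n})$ | $n^{\Theta(\sqrt{\log n})}$ |
| $n^a$, with $a>0$ small and fixed | $n^{\Theta(1/a)}$ |

## 5 Conclusion

The exponent $\kappa$ describes how the complexity of agnostic learning falls as queries move away from the data. The lower bound comes from functions that are constant on well-separated random cells. The upper bound comes from a Fourier search that fixes few coordinates. In particular, logarithmically local queries cannot replace the unrestricted queries of the Goldreich–Levin algorithm, unless sparse noisy parities are easy.

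**Limitations.** All results concern the uniform distribution. The bounds for trees match when $s\le\mathrm{poly}(1/\varepsilon)$, so they do not settle the case of large trees and constant accuracy. The leading constant in the exponent is determined for SQ complexity only. Finally, Theorem 4 does not decide whether radius $O(\log(ns/\varepsilon))$ suffices to learn noiseless DNF formulas in polynomial time.

# Supplementary Material

## A Proofs of theorems

### A.1 Proof of Theorem 1

For $x\in\mathcal X$, let $\Omega_x=\{\omega:\sigma_x(\omega)\le\Lambda\}$.

**Lemma 1.** Fix $x\in\mathcal X$.

- (i) The scores at $x$ form a Poisson process of rate one on $(0,\infty)$. The pairs $(z,b)$ of the atoms, listed by increasing score, are independent of the scores and i.i.d. with law $P_x(z)(1+b\phi(z))/2$.
- (ii) Ownership of the points of $B(x)$ is determined by the positions and heights of the atoms in $\Omega_x$. Only the atom with the smallest score at $x$ can own a point of $B(x)$.

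**Lemma 2.** Let $\Gamma(x,x')=\Lambda(1-\rho^2)^{d(x,x')/2}$. Then $\mu(\Omega_x\cap\Omega_{x'})\le\Gamma(x,x')$, and $\Gamma(x,x')\ge1$ whenever $B(x)$ and $B(x')$ intersect. For independent uniform $x,x'$, we have $\mathbb E[\Gamma(x,x')]\le\beta$.

*Proof of Theorem 1.* **Mean.** The point $x$ is owned exactly when one score falls in $(0,\Lambda^{-2}]$ and no other falls in $(0,1]$. By Lemma 1(i), this has probability $e^{-1}\Lambda^{-2}$. On this event, the label of the owner has mean

$$\sum_zP_x(z)\phi(z)=\sum_S\rho^{|S|}\hat\phi(S)\chi_S(x).$$

Otherwise $F(x)$ has mean zero. This proves the first claim.

**One view.** Given $(z,b)$, the map $\mathsf{Sim}$ draws $x\sim P_z$ and a Poisson process $\sigma_1<\sigma_2<\cdots$ of rate one on $(0,\Lambda]$. It sets $z_1=z$ and draws $z_2,z_3,\dots$ independently from $P_x$. The $j$-th atom receives position $z_j$ and height $\sigma_jP_x(z_j)$. The entry at $x'\in B(x)$ is $b$ if the first atom exists and owns $x'$. Otherwise it is a fair sign, drawn on first request and stored.

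Since $P_z(x)=P_x(z)$, the triple $(x,z,b)$ has law

$$2^{-n}P_x(z)\,\frac{1+b\phi(z)}2.$$

By Lemma 1(i), this is the law of a uniform point together with the position and label of its first atom. The scores and the other positions also have the correct conditional law. By Lemma 1(ii), the view depends on nothing else except the fair signs. The simulation is therefore exact. The expected number of atoms is $\Lambda$, and each score costs $O(n)$ operations.

**Several views.** Condition on $x_1,\dots,x_N$, and suppose first that their balls are pairwise disjoint. The fair signs used in different views are then independent. Let

$$O_j=\Omega_{x_j}\cap\bigcup_{i<j}\Omega_{x_i}.$$

Define $\Pi_j$ as the restriction of $\Pi$ to $\Omega_{x_j}\setminus O_j$, together with a fresh Poisson process of intensity $\mu$ on $O_j$. The sets $\Omega_{x_j}\setminus O_j$ are disjoint. Hence the $\Pi_j$ are independent, and each has the law of $\Pi$ restricted to $\Omega_{x_j}$. Moreover, $\Pi_j$ equals this restriction unless $\Pi$ or the fresh process has an atom in $O_j$. That event has probability at most $2\mu(O_j)$.

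If two balls intersect, we bound the total variation distance by one. In both cases, the conditional law of the views differs from the product of its marginals by at most

$$\sum_{i<j}\Big(\mathbf 1\{B(x_i)\cap B(x_j)\ne\emptyset\}+2\mu(\Omega_{x_i}\cap\Omega_{x_j})\Big)\le3\sum_{i<j}\Gamma(x_i,x_j).$$

Averaging over the points and applying Lemma 2 gives the third claim. ∎

*Proof of Lemma 1.* The change of variable $\sigma=t/P_x(z)$ turns $\mu$ into $P_x(z)\frac{1+b\phi(z)}2\,d\sigma$. This is the product of a probability measure and Lebesgue measure, which proves (i).

Flipping one coordinate of $x$ multiplies $P_x(z)$ by $((1+\rho)/(1-\rho))^{\pm1}$. Thus, for $x'\in B(x)$ and every atom $\omega$,

$$\Lambda^{-1}\sigma_x(\omega)\le\sigma_{x'}(\omega)\le\Lambda\sigma_x(\omega).$$

An atom outside $\Omega_x$ has score greater than $1$ at $x'$, so it does not affect ownership of $x'$. If $\omega$ owns $x'$, then $\sigma_x(\omega)\le\Lambda^{-1}$, while every other atom has score greater than $\Lambda^{-1}$ at $x$. This proves (ii). ∎

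*Proof of Lemma 2.* Computing coordinate by coordinate gives

$$\sum_z\sqrt{P_x(z)P_{x'}(z)}=(1-\rho^2)^{d(x,x')/2}.$$

The first claim follows from $\mu(\Omega_x\cap\Omega_{x'})=\Lambda\sum_z\min(P_x(z),P_{x'}(z))$. If the balls intersect, then $P_{x'}\ge\Lambda^{-2}P_x$, so the displayed sum is at least $\Lambda^{-1}$. Finally,

$$\mathbb E[\Gamma(x,x')]=\Lambda\Big(\frac{1+\sqrt{1-\rho^2}}2\Big)^n\le\Lambda(1-\rho^2/4)^n\le\beta.\qquad∎$$

### A.2 Proofs of Theorems 2 and 3

In this subsection, we take $\rho=k/(r+2k)$.

**Lemma 3.** Let Assumptions 1 and 2 hold.

- (i) We have $\Lambda\le e^{2k}\le1/\varepsilon$ and $\beta\le\exp(-n^{1/3}/5)$.
- (ii) For every $\phi$ and every $\psi$ with values in $[-1,1]$, the random variable $\Psi(F)=\mathbb E_x[\psi(V_F(x))]$ has variance at most $6\beta$.
- (iii) If $\phi=\lambda'\chi_S$ with $|S|=k$ and $\lambda'\ge\lambda$, then $\max_{c\in\mathcal C}\langle F,c\rangle\ge7\varepsilon$ with probability at least $1-6\beta/\varepsilon^2$.

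**Lemma 4.** For $\lambda\ge1/2$, condition (1) holds whenever $1\le k\le\kappa(\ell,r)/20$. For fixed $\alpha\in(0,1)$, it also holds whenever $1\le k\le\alpha\kappa(\ell,r)$ and $r/\ell$ is large enough.

*Proof of Theorem 2.* We first distinguish $\phi=\lambda'\chi_S$ from $\phi=0$. Let $N=\lceil10/\varepsilon^2\rceil$. Apply $\mathsf{Sim}$ independently to $T+N$ examples. Run the learner on the first $T$ views, and reject if it fails to produce a hypothesis $h$ within its time bound. Compute the empirical correlation between $h$ and the labels at the centers of the last $N$ views. Accept if this correlation is at least $5\varepsilon/2$. Given $h$, Chebyshev's inequality shows that an average of $N$ independent such terms deviates from its mean by $5\varepsilon/2$ with probability at most $1/60$.

If $\phi=0$, Theorem 1 shows that each test label has conditional mean zero given its center. The test views are independent of $h$. We therefore accept with probability at most $1/60$.

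If $\phi=\lambda'\chi_S$, consider first the same procedure run on true views of a single draw of $F$. When the learner succeeds and the event of Lemma 3(iii) holds,

$$\langle F,h\rangle\ge\max_{c\in\mathcal C}\langle F,c\rangle-2\varepsilon\ge5\varepsilon .$$

By Theorem 1, the simulated procedure then accepts with probability at least

$$\frac23-\frac{6\beta}{\varepsilon^2}-\frac1{60}-3\binom{T+N}2\beta\ \ge\ \frac12 .$$

The last inequality uses Lemma 3(i) and the bounds $T,1/\varepsilon\le\exp(n^{1/4})$.

To recover $S$, resample coordinate $i$ of every example. This leaves the distribution unchanged if $i\notin S$, and produces $\mathcal D_0$ if $i\in S$. Repeating the test $O(\log n)$ times for each $i$ identifies $S$ with probability at least $9/10$.

Since $\Lambda\le1/\varepsilon$, the expected running time is $\mathrm{poly}(n,T,1/\varepsilon)$. Stopping at ten times this bound loses at most $1/10$ in success probability. Real numbers cause no difficulty: ownership only depends on comparisons of the scores $\sigma_j$ with $O(r)$ powers of the rational number $(1+\rho)/(1-\rho)$. The Poisson counts between these thresholds can be sampled with negligible error in polynomial time. ∎

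*Proof of Theorem 3.* Draw $S$ uniformly among the sets of size $k$, and draw $F$ with $\phi=\chi_S$. For a query $\psi$, write

$$\mathbb E[\psi(\mathsf{Sim}(z,b))\mid z,b]=e_\psi(z)+b\,g_\psi(z),\qquad|g_\psi|\le1,$$

and let $a_\psi=\mathbb E_z[e_\psi(z)]$. By Theorem 1,

$$\mathbb E[\Psi(F)\mid S]=a_\psi+\hat g_\psi(S).$$

By Parseval's identity, at most $4/\tau^2$ sets satisfy $|\hat g_\psi(S)|>\tau/2$. Together with Lemma 3(ii), this gives

$$\mathbb P\big(|\Psi(F)-a_\psi|>\tau\big)\le\frac{4}{\tau^2\binom nk}+\frac{24\beta}{\tau^2}.\tag{3}$$

Let the oracle answer $a_\psi$ whenever this answer is valid, and the exact value otherwise. Fix the randomness of the learner. Let $\psi_1,\dots,\psi_q$ and $h$ be its queries and output when every answer is $a_\psi$. They do not depend on $S$ or $F$. Add the function $\psi_{q+1}(V_f(x))=h(x)f(x)$. The first claim of Theorem 1, applied with $\phi=0$, gives $a_{\psi_{q+1}}=0$.

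If none of the $q+1$ events in (3) occurs, the learner outputs $h$, and $\langle F,h\rangle\le\tau\le\varepsilon$. It then fails on the event of Lemma 3(iii). Since $k\le\ell\le n^{1/4}$, Lemma 3(i) gives $\beta\le1/\binom nk$. Consequently,

$$\frac23\le\frac{q+1}{\tau^2}\Big(\frac4{\binom nk}+24\beta\Big)+\frac{6\beta}{\varepsilon^2}\le\frac{68\,q}{\tau^2\binom nk}.\qquad∎$$

*Proof of Lemma 3.* We have $\Lambda=(1+2k/(r+k))^r\le e^{2k}$, and $e^{2k}\le1/\varepsilon$ by (1). Since $\rho\ge1/(r+2)$, for large $n$ we get

$$\log\beta\le n^{1/4}-\frac{n}{4(n^{1/3}+2)^2}\le-\frac{n^{1/3}}5 .$$

For (ii), observe that $\mathbb E[\Psi(F)^2]=\mathbb E[\psi(V_F(x_1))\psi(V_F(x_2))]$. By Theorem 1 with $N=2$, this differs from $\mathbb E[\Psi(F)]^2$ by at most $6\beta$.

For (iii), take $c$ from Assumption 1. By Theorem 1 and (1),

$$\mathbb E\langle F,c\rangle=e^{-1}\Lambda^{-2}\rho^k\lambda'\hat c(S)\ge e^{-1-4k}(2+r/k)^{-k}\lambda2^{-k}\ge e^{4k-1}2^{-k}\varepsilon\ge8\varepsilon .$$

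We conclude by (ii) and Chebyshev's inequality. ∎

*Proof of Lemma 4.* It suffices to show that $k(9+\log(2+r/k))\le\ell$. The left side is increasing in the real variable $k>0$. Let $L=\log(2+r/\ell)\ge\log2$. At $k=\alpha\ell/L$, with $\alpha\le L$, we have $2+r/k\le(L/\alpha)(2+r/\ell)$. The left side is therefore at most

$$\alpha\ell\Big(1+\frac{9+\log(1/\alpha)+\log L}{L}\Big).$$

For $\alpha=1/20$, the parenthesis is at most $1+12/\log2+1/e<20$. For fixed $\alpha<1$, it tends to $1$ as $L\to\infty$. ∎

### A.3 Proof of Theorem 4

Let $w=k/r$, $L=\lfloor\min(e^{w/32},\sqrt k)\rfloor$ and $M=Lk\le n$.

**Lemma 5.** If $k$ and $w$ are large enough, there are sets $R_1,\dots,R_k\subseteq[M]$ of size at most $2k$ such that the code

$$\mathcal K=\{z\in\{-1,1\}^M:\chi_{R_1}(z)=\dots=\chi_{R_k}(z)=1\}$$

has minimum distance greater than $2r$.

*Proof of Theorem 4.* The code is linear with $k$ checks, so $|\mathcal K|\ge2^{M-k}$. For $S\subseteq[M]$ of size $k$, let $f_S(x)=\chi_S(x)$ if the first $M$ coordinates of $x$ belong to $\mathcal K$, and $f_S(x)=1$ otherwise. Reading $1$ as true, $f_S$ is a DNF formula with at most $k4^k+2^k\le8^k$ terms.

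If $A:\mathcal K\to\mathbb R$ satisfies $|A|\le1/|\mathcal K|$, Parseval's identity gives

$$\sum_{S\subseteq[M]}\Big(\sum_{z\in\mathcal K}A(z)\chi_S(z)\Big)^2=2^M\sum_{z\in\mathcal K}A(z)^2\le2^k.\tag{4}$$

At most one codeword $z$ lies within distance $r$ of the first $M$ coordinates of $x$. The view $V_{f_S}(x)$ depends on $S$ only through $\chi_S(z)$, and does not depend on $S$ if there is no such codeword. Each codeword arises with probability at most $1/|\mathcal K|$. Hence the value of a query has the form

$$a+\sum_{z\in\mathcal K}A(z)\chi_S(z),$$

where $a$ and $A$ do not depend on $S$, and $|A|\le1/|\mathcal K|$. By (4), the answer $a$ is valid for all but $2^k/\tau^2$ sets $S$.

Let the oracle give this answer whenever it is valid. Fix the randomness of the learner, and let $h$ be its output along these answers. If $h$ has error at most $2^{-k-2}$ on $f_S$, its correlation with $\chi_S$ conditional on the code is at least $1/2$. By (4), this holds for at most $4\cdot2^k$ sets. Averaging over $S$ and the randomness of the learner gives

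$$\frac23L^k\le\frac23\binom Mk\le2^k\Big(\frac q{\tau^2}+4\Big)\le5\cdot2^k\frac q{\tau^2}.$$

Thus $q/\tau^2\ge\frac2{15}(L/2)^k$. This proves the theorem for $C$ large enough and $c$ small enough. ∎

*Proof of Lemma 5.* Put each coordinate in each $R_j$ independently with probability $1/L$. By Chernoff's bound, some set has size greater than $2k$ with probability at most $ke^{-k/3}$.

A fixed set of size $t\ge1$ meets $R_j$ in an odd number of coordinates with probability

$$\frac{1-(1-2/L)^t}2\ge\frac14\min(t/L,1).$$

Since $L\le\sqrt k$, it meets every $R_j$ evenly with probability at most $e^{-t\sqrt k/4}+e^{-k/4}$. The minimum distance is therefore at most $2r$ with probability at most

$$\sum_{t\ge1}\big(Me^{-\sqrt k/4}\big)^t+\Big(\frac{eM}{2r}\Big)^{2r}e^{-k/4}.$$

The first term tends to zero with $k$, since $M\le k^{3/2}$. For large $w$,

$$2r\log\frac{eM}{2r}\le\frac k{16}+\frac{2k}w\log\frac{ew}2\le\frac k8 .$$

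The total failure probability is thus less than one. ∎

### A.4 Proof of Theorem 5

Since $\eta\le\theta^2/4$, every processed node of weight at least $\theta^2$ is kept, and every kept node has weight at least $\theta^2/2$. In particular, $\eta\le pW(v)/8$ for a kept node $v$. Note also that $p\le1/6$.

**Decrease of the weights.** In Step 2, each of the two halves has weight at least

$$2p(W(v)-\eta)-\eta\ge pW(v).$$

Their weights sum to $W(v)$, so each is at most $(1-p)W(v)$. In Step 3, every light half has weight at most

$$2p(W(v)+\eta)+\eta\le3pW(v)\le(1-p)W(v).$$

The root has weight at most $1$, and a kept node has weight at least $e^{-m}$. Hence a kept node satisfies $|J|\le m/p=D/2$, and its halves satisfy $|J|\le D$. Moreover, the number of uses of Step 3 on the path to a kept node is at most

$$j=\frac m{\log(1/(3p))}=\frac m{\log(D/(6m))}.$$

**Number of nodes.** Define the *signature* of a kept node as its depth, together with the ordered list of coordinates fixed in Step 3 along its path. There are at most $D(n+1)^j$ signatures.

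Consider two distinct nodes of the search tree with the same signature. Their paths cannot separate at a use of Step 3, because that step creates one child per coordinate, so their lists would differ. They therefore separate at a use of Step 2, and represent disjoint families. Thus the weights of the kept nodes with a given signature sum to at most $1$, and there are at most $2/\theta^2$ such nodes.

**Completeness.** Let $|\hat u(S)|\ge\theta$. Every processed node containing $S$ is kept. At such a node, either $S$ is output, or $S$ belongs to a child that is processed. The root contains $S$ and the depth is bounded, so $S$ is eventually output. ∎

### A.5 Proof of Theorem 6

The next lemma is the boosting argument of Kalai and Kanade (2009), in the form that we need.

**Lemma 6.** Let $\mathcal C$ be a class of sign-valued functions with $\sum_S|\hat c(S)|\le s$, whose Fourier coefficients are supported on a family $\mathcal S$. Let $\theta=\varepsilon/s$. Then $\mathcal C$ can be agnostically learned with accuracy $\varepsilon$ in $O(\theta^{-2})$ rounds. Each round uses a function $u:\mathcal X\to[-1,1]$ whose value at $x$ is efficiently computable from $(x,f(x))$. It requires a list containing all $S\in\mathcal S$ with $|\hat u(S)|\ge\theta$. It also requires estimates, within $\theta/4$, of the correlations of $u$ with the listed parities and with one explicit function.

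*Proof of Theorem 6.* Parities have Fourier $\ell_1$ norm $1$. The indicator of a subcube also has norm $1$. Hence trees with $s$ leaves have norm at most $s$, and conjunctions have norm at most $3$.

Suppose first that $r\ge24\ell_s$. Since $m\le2\ell_s$, we can obtain the lists in Lemma 6 from LocalKM with $D=r$. The exponent in Theorem 5 is at most

$$\frac{2\ell_s}{\log(r/(12\ell_s))}\le10\,\kappa(\ell_s,r),$$

because $\log(y/12)\ge\frac15\log(2+y)$ for $y\ge24$. We estimate each weight by (2), using fresh examples and one $r$-local query per example. Theorem 5 and Lemma 6 bound the total number $Q$ of estimates as long as all of them are accurate, and we stop if this bound is exceeded. By Hoeffding's inequality, $O(\eta^{-2}\log Q)$ examples per estimate make all estimates accurate with probability at least $2/3$. This gives the stated time.

If $r<24\ell_s$, then $\kappa(\ell_s,r)\ge\ell_s/\log26$. Truncating a tree at depth $d_0=\lceil\log_2(2s/\varepsilon)\rceil$ changes it on a set of measure at most $\varepsilon/2$. The same holds when a conjunction with more than $d_0$ literals is replaced by a constant. The resulting functions have degree at most $d_0$ and norm at most $s$. We apply Lemma 6 with accuracy $\varepsilon/2$, using the list of all sets of size at most $d_0$. This list has size $n^{O(\ell_s)}$, and no query is needed. ∎

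*Proof of Lemma 6.* Maintain a function $H$, initially zero, and set

$$h=\mathrm{sign}(H),\qquad u=f\min(1,e^{-fH}),$$

with $\mathrm{sign}(0)=1$. The candidates in a round are $-h$ and the functions $\pm\chi_S$ for $S$ in the list. If a candidate $g$ has estimated correlation at least $3\theta/4$ with $u$, replace $H$ by $H+\theta g/2$. Otherwise, output $h$. The function $H$ is evaluated at a point by replaying the updates.

Let $\varphi(y)=1-y$ for $y\le0$, and $\varphi(y)=e^{-y}$ for $y\ge0$. This function is nonnegative, and its derivative $-\min(1,e^{-y})$ is $1$-Lipschitz. An update has $\langle u,g\rangle\ge\theta/2$, so it decreases $\mathbb E[\varphi(fH)]$ by at least $\theta^2/4-\theta^2/8$. The initial value is $1$, and there are at most $8/\theta^2$ updates.

At termination, $|\hat u(S)|\le\theta$ for all $S\in\mathcal S$, and $\langle u,-h\rangle\le\theta$. Fix $c\in\mathcal C$. Where $h\ne f$, we have $u=f$. Where $h=f$, we have $f(c-h)\le0$, and $u/f\in[0,1]$. Thus $f(c-h)\le u(c-h)$ everywhere, and

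$$\langle f,c-h\rangle\le s\theta+\theta\le2\varepsilon .$$

Since $\mathbb P_x(h\ne f)=(1-\langle f,h\rangle)/2$, this is the required guarantee. ∎

### A.6 Proof of Theorem 7

We use the following result of Buhrman et al. (1999). There is a constant $C_0$ such that, for all $D\ge1$ and $\delta\in(0,1/3]$, the conjunction of $D$ bits is approximated within $\delta$ on $\{0,1\}^D$ by a real polynomial of degree at most $C_0\sqrt{D\log(1/\delta)}$.

**Lemma 7.** Let $u(x)\in[-1,1]$ be a known function of $(x,f(x))$, and let $\delta\in(0,1/3]$. If $C_0\sqrt{|J|\log(1/\delta)}\le r$, then one $r$-local statistical query of tolerance $\delta^2/4$ gives $W(J,I)$ within $3\delta$.

*Proof of Theorem 7.* Write $\kappa=\kappa(\ell,r)$. The hypotheses imply $\ell\to\infty$, $\ell=n^{o(1)}$, and

$$\log r\le\log\ell+\frac\ell\kappa=o(\ell),\qquad \frac\ell{\log n}=\kappa\,\frac{\log(2+r/\ell)}{\log n}=o(\kappa).\tag{5}$$

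**Lower bound.** Fix $\alpha\in(0,1)$ and take $k=\lfloor\alpha\kappa\rfloor$. By Lemma 4, Assumption 2 holds for large $n$. Since $k=n^{o(1)}$, Theorem 3 gives a complexity of at least

$$(n/k)^k/102=n^{(\alpha-o(1))\kappa}.$$

We then let $\alpha$ tend to $1$.

**Upper bound.** Use Lemma 6 with $s=3$, so that $m=2\ell+O(1)$. Run LocalKM with $D=\lfloor r^2/(3C_0^2\ell)\rfloor$. Since $r/\ell\to\infty$, we have $D\ge12m$ for large $n$. Let

$$\delta=\frac\eta3=\frac{m\theta^2}{24D}.$$

By (5), $\log(1/\delta)\le3\ell$ for large $n$. Lemma 7 therefore provides every required weight within $\eta$. The correlations in Lemma 6 are also statistical queries. The exponent in Theorem 5 is

$$\frac m{\log(D/(6m))}=\frac{2\ell+O(1)}{2\log(r/\ell)+O(1)}=(1+o(1))\kappa .$$

All remaining factors in the complexity are polynomial in $n$ and $1/\varepsilon$. They are $n^{o(\kappa)}$ by (5) and $\kappa\to\infty$. ∎

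*Proof of Lemma 7.* The indicator of $\{S\cap J=I\}$ is a conjunction of $|J|$ literals in the bits $\mathbf 1\{i\in S\}$. Let $Q$ approximate it within $\delta$, with degree at most $r$. We can write

$$Q(S)=\sum_{|\Delta|\le r}q_\Delta(-1)^{|S\cap\Delta|}.$$

Let $x^\Delta$ be $x$ with the coordinates in $\Delta$ flipped, and set

$$g(x)=\sum_{|\Delta|\le r}q_\Delta\,u(x^\Delta).$$

The value $g(x)$ is determined by the view at $x$, and $\hat g(S)=Q(S)\hat u(S)$. By Parseval's identity,

$$|\mathbb E[ug]-W(J,I)|\le\delta,\qquad\mathbb E[(ug)^2]\le\mathbb E[g^2]\le4 .$$

Clipping $ug$ to $[-4/\delta,4/\delta]$ changes its mean by at most $\delta\,\mathbb E[(ug)^2]/4\le\delta$. The clipped variable multiplied by $\delta/4$ is a valid query. After rescaling, tolerance $\delta^2/4$ adds an error of at most $\delta$. ∎

### A.7 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Statement (b) clearly implies (a).

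**(a) implies (c).** Suppose that the radius is at most $C\log(ns/\varepsilon)$. Given a noisy parity instance, append independent uniform coordinates until $n$ exceeds $2^k$, $1/\lambda$ and a large constant. Take $s=n$ and $\varepsilon=n^{-a}$, for a constant $a$ to be chosen. We may take $r=\lceil C(a+2)\log n\rceil$. Since $k\le\log_2n$, the monotonicity used in Lemma 4 gives

$$\log\frac1\lambda+k\Big(8+\log\Big(2+\frac rk\Big)\Big)\le\log n+\big(8+\log(2+C(a+2))\big)\log_2n .$$

The right side is at most $a\log n$ when $a$ is large enough in terms of $C$. Thus Assumption 2 holds, and Theorem 2 gives (c).

**(c) implies (b).** By truncation and Lemma 6, it suffices to list the coefficients of $u$ with degree at most $d_0=O(\log(s/\varepsilon))$ and magnitude at least $\theta$. Randomized rounding of $u(x)$ gives examples from $\mathcal D_u$. We recall the reduction of Feldman et al. (2009).

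Let $T$ bound the time of the algorithm in (c) for bias $\theta$ and all $k\le d_0$. Let $t=\lceil\log_2(100T^2)\rceil$, and draw $t$ independent uniform pairs $(y_j,\xi_j)\in\mathcal X\times\{-1,1\}$. Multiply each example coordinatewise by the product of a fresh uniform subset of these pairs. The resulting examples follow $\mathcal D_{u'}$, where $u'$ retains exactly the Fourier terms of $u$ such that $\chi_S(y_j)=\xi_j$ for all $j$.

These retention events have probability $2^{-t}$ and are pairwise independent. Conditional on retaining a given set $S$,

$$\mathbb E\|u'-\hat u(S)\chi_S\|_2^2\le2^{-t}.$$

The law of $T$ examples is then within expected total variation distance $T2^{-t/2}\le1/10$ of that of $T$ examples from $\mathcal D_{\hat u(S)\chi_S}$. Run the parity algorithm for every $k\le d_0$ and both signs of the labels. Each nonempty set to be listed is output with probability at least $2^{-t-1}$. There are at most $\theta^{-2}$ such sets, so polynomially many repetitions find all of them with failure probability much smaller than $\theta^2$. We add the empty set to the list, and a union bound over the rounds of Lemma 6 proves (b). ∎

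*Proof of Corollary 2.* For $s=1/\varepsilon=n$ and $r=\lceil n^a\rceil$, we have $\kappa(\ell_s,r)=O(1/a)$ for large $n$. Theorem 6 gives the first claim. If $r=n^{o(1)}$, then for each fixed $k$, Assumptions 1 and 2 hold with $\lambda=1/2$ for all large $n$. Theorem 2 gives the second claim, with an exponent that does not depend on $k$. ∎
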